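# The Optimal Continuum Regret for Gaussian Process Optimization on a Hidden Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a Matérn or squared exponential Gaussian process can be maximized over an unknown manifold when queries are confined to a point cloud. Suppose the process has smoothness $\nu\in(2,\infty]$, and the cloud consists of $N$ well-spread points on an $m$-dimensional $C^\beta$ manifold in $\mathbb R^d$, with $m\ge2$, $\beta\ge3$ and $d\ge 2m$. After $L$ queries with noise variance $\sigma^2$, the optimal regret is
$$(\sigma^2/L)^{1-1/\nu}+N^{-2(\nu-1)/m}+N^{-2(\beta+1)/m}+\sigma L^{-1/2}N^{-\beta/m},$$
up to logarithms and an arbitrarily small loss in $\nu$. The last term disappears when the points are sampled independently. The third term persists under unlimited exact queries. The lower bounds come from isometric embeddings that slide along each other without moving the cloud.

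## 1 Introduction

Many search domains are manifolds known only through samples, and the objective can be measured only at those samples. Kim, Sanz-Alonso and Yang [1] study Bayesian optimization in this setting. Their objective $f$ is a Gaussian process (GP) built from the Laplace–Beltrami operator of a hidden $m$-dimensional manifold $\mathcal M\subset\mathbb R^d$. It can be queried $L$ times on a cloud $\mathcal M_N$ of $N$ uniform samples.

Their algorithm, GGP-UCB, models $f$ with a graph Laplacian. For the squared exponential (SE) process they bound the *continuum regret*, that is, the gap to $\max_{\mathcal M}f$, by
$$\widetilde O\big(L^{-1/2}+N^{-1/(2\alpha_m)}\big),\qquad \alpha_m=(m+4+\iota)\vee 2m, \tag{1.1}$$
with $\iota>0$ arbitrarily small. A slower rate is obtained for Matérn processes [1, Corollary 2.7]. The second term is a floor that comes from not knowing the geometry.

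How low can this floor be made? A method that returns a cloud point cannot beat $N^{-2/m}$, and going further requires reconstructing the manifold [1, Remark 2.1]. We allow any reconstruction, keep the queries on the cloud, and find the optimal exponents in $N$ and $L$ jointly.

### 1.1 Overview of our Approach

Let $h=N^{-1/m}$ be the spacing of the cloud. A $C^\beta$ manifold can be recovered to accuracy $h^\beta$, and its tangent spaces to accuracy $h^{\beta-1}$, up to logarithms [2]. A maximizer is defined by a vanishing derivative, so one might expect to locate it within $h^{\beta-1}$. For a smooth enough manifold GP, the accuracy along $\mathcal M$ is in fact $h^{\beta+1}$.

For the upper bound we fit a surrogate manifold through the cloud. Its metric is wrong by $O(h^\beta)$. In the Laplacian this error multiplies $\nabla f$, which vanishes at the maximizer. As a result, $f$ differs from a smooth function on the surrogate by about $h^\beta R^2$ within distance $R$ of the maximizer. Queries at scale $R$ then locate the maximizer within
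$$R^{\nu-1}+h^\beta R+\sigma/(R\sqrt L),$$
and the regret is the square of this distance. For a random cloud, the metric errors can be made to cancel, and $h^\beta R$ improves to $h^{\beta+1}$.

For the lower bound we construct exactly isometric embeddings of one Riemannian manifold, so all of them carry the same prior. They contain the same cloud but place the maximizer at different points of space.

### 1.2 Contributions and Related Work

Theorems 2.3 and 2.4 give matching exponents for random and for worst-case clouds. They have three consequences.

- For the SE process on a random cloud, (1.1) improves to $L^{-1}+N^{-2(\beta+1)/m}$, up to the losses stated in the abstract, and no further.
- Not knowing the manifold changes the exponents exactly when $\nu>\beta+2$.
- In that range, a quasi-uniform cloud can be polynomially worse than a random one of the same size.

The exponent $1-1/\nu$ is classical for noisy optimization on a known domain [3, 4], and we do not claim it as new. Quadratic growth of sample paths has been used in Bayesian regret analysis, for instance in [5]. Regret lower bounds on a known manifold appear in [6]. Guarantees for misspecified kernel bandits [7, 8] are stated through a uniform approximation error, whereas we use how the error vanishes at the maximizer.

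Apart from [1], the closest work is that of Shustin, Avron and Sober [9], who analyze gradient descent on a manifold reconstructed from a noiseless quasi-uniform sample. Minimax rates are known for the manifold and its tangent spaces [2], its geodesic metric [10], and Laplacian eigenpairs [11]. We know of no earlier lower bound for optimization over a hidden manifold.

Several tools are borrowed. Correcting an interpolant by Monte Carlo goes back to Bakhvalov [12], and multiscale estimates in negative norms are used in [11]. Obtaining two isometric embeddings from one infinitesimal bending is classical [13]. Our proof of quadratic growth adapts Jensen's lemma [14, Lemma A.3].

### 1.3 Outline

- Section 2 presents the algorithm and the main results.
- Section 3 constructs the example behind the lower bounds.
- Section 4 discusses limitations.
- The appendices contain the remaining proofs.

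### 1.4 Notation

We write $a\vee b=\max\{a,b\}$ and
$$h=N^{-1/m},\qquad \ell=\log N,\qquad \rho=(\ell^2/N)^{1/m},\qquad \sigma_L=\sigma/\sqrt L .$$
The geodesic distance is $d_{\mathcal M}$ and the nearest-point projection is $\Pi_{\mathcal M}$. A subset of $\mathcal M$ is an *$r$-net* if every point of $\mathcal M$ is within geodesic distance $r$ of it. Constants $c,C>0$ may change between lines. They depend on the fixed parameters of the problem, but not on $N$, $L$, $\sigma$ or the member of the manifold class.

## 2 An Algorithm with Optimal Regret

### 2.1 Problem Formulation

Fix integers $m\ge2$, $d>m$, $\beta\ge3$ and a number $K\ge1$.

**Assumption 2.1.** *$\mathcal M$ belongs to the class $\mathfrak M$ of smooth, compact, connected $m$-dimensional submanifolds of $\mathbb R^d$ without boundary that have volume one, reach at least $1/K$, and second fundamental form satisfying $|\nabla^j\mathrm{II}|\le K$ for $0\le j\le\beta-2$.*

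Let $(\lambda_i,\psi_i)$ be the eigenpairs of $-\Delta_{\mathcal M}$. As in [1], the objective is $f=\sum_i a_i\xi_i\psi_i$, with i.i.d. standard normal $\xi_i$ and
$$a_i=\kappa^{s-m/2}(\kappa^2+\lambda_i)^{-s/2}\quad\text{(Matérn)},\qquad a_i=\tau^{m/4}e^{-\lambda_i\tau/2}\quad\text{(SE)}.$$
We set $\nu=s-m/2$ in the first case and $\nu=\infty$ in the second. We assume $\nu>2$, which covers every case where the bound in [1] tends to zero.

We consider two models for the cloud, distinguished by a flag $\varpi$.

- **Random cloud** ($\varpi=0$): $N$ i.i.d. uniform points, independent of $f$. This is the model of [1].
- **Fixed cloud** ($\varpi=1$): an arbitrary deterministic $Kh$-net with at most $N$ points.

A strategy knows all parameters, but sees $\mathcal M$ only through the cloud. It makes $L$ adaptive, possibly randomized queries at cloud points. Each returns the value of $f$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $0\le\sigma\le1$. The strategy then outputs $\hat z\in\mathbb R^d$ and incurs the regret
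$$r^{\rm cont}_{N,L}=f(z^*)-f(\Pi_{\mathcal M}\hat z),\qquad z^*=\arg\max_{\mathcal M}f .$$
We set the regret to $+\infty$ if the nearest point is not unique. When $\hat z$ is the best queried point, this is the continuum regret of [1]. Unlike there, the output must be computed from the data.

### 2.2 Main Algorithm

Fix a non-integer $p\in(2,\nu)$ and write $p=2n+\alpha$, with $n\ge1$ an integer and $0<\alpha<2$. We measure smoothness intrinsically, by
$$\|v\|_{p,\mathcal M}=\|(1-\Delta_{\mathcal M})^nv\|_{C^\alpha(\mathcal M)} .$$
Let $T=\lfloor L/\ell^{C_1}\rfloor$ and $\bar\sigma=\sigma/\sqrt T$. Define $\bar R\ge0$ and the radii $R_k$ by
$$\bar R^p+\varpi\rho^\beta\bar R^2=\bar\sigma,\qquad R_k=2^{-k}\ell^{-2/(p-2)}. \tag{2.1}$$

**Algorithm 2.1.** Build a surrogate $\widehat{\mathcal M}\supset\mathcal M_N$ as in Subsection 2.3, measure distances on it, and set $U_0=\widehat{\mathcal M}$. For $k=0,1,\dots$, as long as $R_k\ge\bar R\vee4\ell\rho$:

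1. Let $Z_k$ be a maximal $R_k/(2\ell)$-separated subset of the cloud points within $2\ell^2R_k$ of $U_k$.
2. Query each $x\in Z_k$ a total of $T$ times, and let $\bar y(x)$ be the average.
3. Let $v_k$ minimize $\max_{Z_k}|v-\bar y|$ subject to $\|v\|_{p,\widehat{\mathcal M}}\le\ell$.
4. Let $\hat z_k$ maximize $v_k$ on $U_k$, and let $U_{k+1}$ be the closed ball of radius $R_k$ about $\hat z_k$.

Output the last $\hat z_k$.

There are $O(\ell)$ stages, and by volume comparison each $|Z_k|$ is at most a power of $\ell$. We fix $C_1$ so that $\sum_k|Z_k|\le\ell^{C_1}$, which respects the budget. All choices can be made universally measurable by the Jankov–von Neumann selection theorem.

### 2.3 Choice of Surrogate Manifold

For a fixed cloud, $\widehat{\mathcal M}$ is any member of $\mathfrak M$ that contains it.

For a random cloud, first take any $\mathcal M_1\in\mathfrak M$ containing the first half of the sample. Put $D(x)=x-\Pi_{\mathcal M_1}x$ within distance $1/(2K)$ of $\mathcal M_1$, and $D=0$ elsewhere. Let $\mu$ be the empirical distribution of the second half. Using the hat functions $\theta_{l,a}(x)=\prod_{i=1}^d(1-|2^lx_i-a_i|)_+$, define
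$$\mathcal D(\mathcal M')=\max_{\rho\le2^{-l}\le1,\ a\in\mathbb Z^d}2^{l(m-1)}\Big|\int_{\mathcal M'}\theta_{l,a}D-\int\theta_{l,a}D\,d\mu\Big| .$$
Among the members of $\mathfrak M$ containing the whole cloud, let $\widehat{\mathcal M}$ minimize $\mathcal D$ to within $\rho^{\beta+1}$.

The next result takes the place of the uniform misspecification bound of [1, Proposition 2.3]. It is proved in Appendix B.

**Proposition 2.2.** *For large $N$, the following holds for every fixed cloud, and with probability at least $1-2/N$ for a random cloud. The map $\Pi_{\mathcal M}:\widehat{\mathcal M}\to\mathcal M$ is a diffeomorphism that fixes the cloud and distorts distances by a factor of at most $2$. Identify the two manifolds through it. If $\|f\|_{p,\mathcal M}\le1$ and $\nabla f(z)=0$, then $f=\tilde f+e$ with*
$$\|\tilde f\|_{p,\widehat{\mathcal M}}\le C,\qquad |e(x)|\le C\ell^2\rho^\beta\,r\,(\rho+\varpi r),\quad r=d_{\mathcal M}(x,z).$$

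### 2.4 Main Result: Regret Bounds

With the convention $h^\infty=0$, define
$$\mathcal R_\nu=\sigma_L^{2-2/\nu}+h^{2\nu-2}+h^{2\beta+2}+\varpi\,\sigma_Lh^\beta .$$

**Theorem 2.3 (Upper bound).** *Let $\delta\in(0,1)$ and let $p\in(2,\nu)$ be a non-integer. There is $C$ such that, for $N\ge C$, $L\ge\ell^C$, every $\mathcal M\in\mathfrak M$ and either cloud model, Algorithm 2.1 satisfies*
$$\mathbb P\big(r^{\rm cont}_{N,L}\le\ell^C\mathcal R_p\big)\ge1-\delta .$$

**Theorem 2.4 (Lower bound).** *Let $d\ge2m$ and $K\ge K_0(m,d,\beta)$. There is $c>0$ with the following property. For all large $N$, all $L\ge1$ and every strategy, there is $\mathcal M\in\mathfrak M$ (together with a cloud, in the fixed model) such that*
$$\mathbb P\big(r^{\rm cont}_{N,L}\ge c\,\mathcal R_\nu\big)\ge c .$$

In both theorems $f$ is drawn from the prior. The proofs are in Appendices C and D.

**Remark 2.5.** The first two terms of $\mathcal R_\nu$ are lower bounds even when $\mathcal M$ is revealed (Step 1 of Appendix D). In that case one can take $\widehat{\mathcal M}=\mathcal M$, $e=0$ and $\varpi=0$, and the proof of Theorem 2.3 gives only those two terms. If $\nu\le\beta+2$, they dominate the other two by Young's inequality. If $\nu>\beta+2$, hiding the manifold raises the floor to $N^{-2(\beta+1)/m}$. $\square$

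**Remark 2.6.** Take the SE process and $\sigma=1$. At the level of exponents, the regret on a random cloud decays as $L^{-1}$ until it reaches the floor at $L=h^{-2\beta-2}$. On a worst-case cloud the decay slows to $h^\beta L^{-1/2}$ at $L=h^{-2\beta}$, and the floor is reached only at $L=h^{-2\beta-4}$. The hard cloud is quasi-uniform, yet it costs a factor $N^{2/m}$ more queries. $\square$

**Remark 2.7.** A random cloud is independent of $z^*$, so it misses the ball of radius $th$ about $z^*$ with probability at least $1-Ct^m$. By Lemma A.2(b), every cloud point then has regret of order at least $N^{-2/m}$. This is the limit for any tuning of GGP-UCB. $\square$

## 3 An Example: Sliding a Manifold Along Itself

Identify $\mathbb R^{2m}\subset\mathbb R^d$ with $\mathbb C^m$. For $x\in\mathbb R^m$ put $y=(1,x_2,\dots,x_m)$ and consider the helicoid
$$F(x)=e^{ix_1}y .$$
To a smooth real function $\phi$ associate the field $u_\phi=e^{ix_1}(\mathbf a+i\mathbf b)$, where
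$$\mathbf a=-|y|^2\partial_1\phi\ \mathbf e_1,\qquad \mathbf b=\phi\,y+\tfrac12|y|^2\sum_{j\ge2}\partial_j\phi\,(\mathbf e_j-x_j\mathbf e_1).$$

**Lemma 3.1.** *The maps $F+u_\phi$ and $F-u_\phi$ induce the same metric. On any open set where $\phi$ is constant,*
$$(F\pm u_\phi)(x)=\sqrt{1+\phi^2}\;F\big(x\pm(\arctan\phi)\,\mathbf e_1\big). \tag{3.1}$$

*Proof.* The two metrics differ by $2S_{jk}$, where $S_{jk}=\langle\partial_jF,\partial_ku_\phi\rangle+\langle\partial_kF,\partial_ju_\phi\rangle$. Note that $y\cdot\mathbf b=\phi|y|^2$. For $j,k\ge2$ we have $\mathbf a_j=0$, and so
$$S_{11}=2\big(\partial_1(y\cdot\mathbf b)+y\cdot\mathbf a\big)=0,\qquad S_{1j}=\partial_j(y\cdot\mathbf b)-2\mathbf b_j=0,\qquad S_{jk}=\partial_j\mathbf a_k+\partial_k\mathbf a_j=0 .$$
Where $\phi$ is constant, $u_\phi=i\phi F$, which gives (3.1). $\square$

Thus, where $\phi$ is constant, the two embeddings trace out the same surface with shifted intrinsic coordinates.

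To obtain closed manifolds, write $F$ near $0$ as a graph over its tangent plane. Take a smooth embedded $m$-sphere with a flat piece in that plane, and apply a shear of $\mathbb R^{2m}$ that carries the plane locally onto the graph. This gives a closed manifold $\mathcal M_0$ containing $F(\Omega)$ for a small cube $\Omega$. We identify $\Omega$ with $F(\Omega)$.

Let $\phi_Q$ be finitely many functions with disjoint supports in the interior of $\Omega$. For signs $\omega_Q=\pm1$, set
$$\iota_\omega=\lambda\Big(\mathrm{id}+\sum_Q\omega_Qu_{\phi_Q}\Big):\mathcal M_0\to\mathbb R^d. \tag{3.2}$$
By Lemma 3.1 the induced metric $g$ does not depend on $\omega$. Hence a single $\lambda>0$ makes all the volumes equal to one.

The reach and the bounds on $\mathrm{II}$ are stable under small $C^\beta$ perturbations (see [15, Theorem 4.19] for the reach). So there are $\gamma_0,K_0>0$ such that $\iota_\omega(\mathcal M_0)\in\mathfrak M$ whenever
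$$\max_Q\|\phi_Q\|_{C^{\beta+1}}\le\gamma_0,\qquad K\ge K_0. \tag{3.3}$$

## 4 Discussion

**Codimension.** The upper bound holds for every $d>m$. The two geometric lower bounds use $d\ge2m$. In lower codimension, rigidity may let exact queries reveal more of the embedding, and we do not know the floor there.

**Computation.** Algorithm 2.1 searches over a class of manifolds and needs $\beta$ and $K$. It identifies the statistical limit, and we make no claim of computational efficiency. Our constants depend on $d$, although the exponents do not.

**Remaining gaps.** We have not removed the logarithms or the loss from $\nu$ to $p$. The cases $\nu\le2$ and $\beta=2$ are not covered.

## Appendix A. Uniform Estimates

We use the following standard facts, all uniform over $\mathfrak M$.

**Geometry** [2, 15]. The diameter is bounded, and balls of radius $r\le1$ have volume comparable to $r^m$. For $x,y\in\mathcal M$,
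$$|x-y|\le d_{\mathcal M}(x,y)\le C|x-y|,\qquad \operatorname{dist}(y-x,T_x\mathcal M)\le K|x-y|^2/2. \tag{A.1}$$
In a cylinder of fixed size about $x$, the manifold is a graph with bounded $C^\beta$ norm over any plane at angle at most $1/10$ from $T_x\mathcal M$. The map $\Pi_{\mathcal M}$ is bounded in $C^2$ within distance $1/(2K)$ of $\mathcal M$. The metric is bounded in $C^2$ in the graph charts, so Schauder, $W^{2,q}$, Sobolev and Poincaré inequalities hold with uniform constants [16].

**Kernels** [17, 18]. For bounded $t$, the kernel of $P_t=e^{t\Delta}$ satisfies
$$P_t(x,y)+\sqrt t\,|\nabla_xP_t(x,y)|\le Ct^{-m/2}\exp\big(-d_{\mathcal M}(x,y)^2/(Ct)\big). \tag{A.2}$$
Writing $v=P_tv-\int_0^tP_{t'}\Delta v\,dt'$ with $t=R^2\le1$ gives
$$\|\nabla v\|_\infty\le C\big(R^{-1}\|v\|_\infty+R\|\Delta v\|_\infty\big). \tag{A.3}$$
The operator $G=(1-\Delta)^{-1}=\int_0^\infty e^{-t}P_t\,dt$ is a contraction on $L^\infty$ and maps $L^\infty$ boundedly to $C^1$. Its symmetric kernel is at most $Cd_{\mathcal M}^{1-m}$, and
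$$|\nabla_x^j\nabla_y^kG(x,y)|\le Cd_{\mathcal M}(x,y)^{2-m-j-k},\qquad j,k\le2,\quad 1\le j+k\le3. \tag{A.4}$$
The first derivatives follow by integrating (A.2). The others follow from interior Schauder estimates away from the diagonal.

Let $V_\Lambda$ be the span of the $\psi_i$ with $\lambda_i\le\Lambda$. For $\Lambda\ge1$, (A.2) gives
$$\sum_{\lambda_i\le\Lambda}\psi_i(x)^2\le3P_{1/\Lambda}(x,x)\le C\Lambda^{m/2}. \tag{A.5}$$
So for fixed $\Lambda$ the dimension of $V_\Lambda$ is bounded. On $V_\Lambda$, the Cameron–Martin norm $\|\cdot\|_H$ of the prior and, by elliptic estimates, the norm $\|\cdot\|_{p,\mathcal M}$ are at most $C\|\cdot\|_{L^2}$.

**Lemma A.1.** *For all $A,\varepsilon>0$ there is $\Lambda$ such that every $v$ with $\|v\|_{C^2}\le A$ is within $\varepsilon$ of $V_\Lambda$ in $C^1$. Moreover, for some fixed $\Lambda$, the bounded map $\Phi=(a_i\psi_i)_{\lambda_i\le\Lambda}$ satisfies $|\Phi(x)-\Phi(y)|\ge c\,d_{\mathcal M}(x,y)$.*

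*Proof.* By (A.2), $\|P_tv-v\|_{C^1}\le CA\sqrt t$. The component of $P_tv$ orthogonal to $V_\Lambda$ has $C^1$ norm at most $\|P_{t/2}\|_{L^2\to C^1}e^{-\Lambda t/2}A$. Choose $t$ small and then $\Lambda$ large. For the second claim, approximate the $d$ coordinate functions and use (A.1). $\square$

Write $f=\langle\xi,\Phi\rangle+f^\perp$, where $\xi$ is a standard normal vector of bounded dimension, independent of $f^\perp$.

**Lemma A.2.** *Uniformly over $\mathcal M\in\mathfrak M$ and $x\in\mathcal M$:*

(a) *$\mathbb E\|f\|_{C^2}\le C\,\mathbb E\|f\|_{p,\mathcal M}\le C$.*

(b) *For every $\delta>0$ there is $c_0>0$ such that, with probability at least $1-\delta$,*
$$f(z^*)-f(z)\ge c_0\,d_{\mathcal M}(z,z^*)^2\quad\text{for all }z. \tag{A.6}$$

(c) *$\mathbb P\big(d_{\mathcal M}(z^*,x)\le t,\ \|f\|_{C^2}\le A\mid f^\perp\big)\le C(At)^m$.*

(d) *$\mathbb P\big(d_{\mathcal M}(z^*,x)\le t\big)\ge c(t)>0$ for every $t>0$.*

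*Proof.* (a) The first inequality is Schauder's estimate. Fix a finite $\nu'\in(p,\nu]$, and let $f^{(j)}$ collect the terms of $f$ with $4^j\le1+\lambda_i<4^{j+1}$. By (A.5), the pointwise standard deviation of $(1-\Delta)^kf^{(j)}$ is at most $C2^{j(2k-\nu')}$. The same bound therefore holds for its expected $L^q$ norm.

Take $q$ so large that $2\vartheta:=\alpha+m/q<2$ and $p+m/q<\nu'$. The interpolation inequality $\|v\|_{C^\alpha}\le C\|v\|_{L^q}^{1-\vartheta}\|(1-\Delta)v\|_{L^q}^\vartheta$ gives $\mathbb E\|f^{(j)}\|_{p,\mathcal M}\le C2^{j(p+m/q-\nu')}$, which is summable.

(b) Condition on $f^\perp$ and fix $t>0$. For a vector $\zeta$, let $z_\zeta$ maximize $f^\perp+\langle\zeta,\Phi\rangle+t|\Phi|^2$, and put $S\zeta=\zeta+2t\Phi(z_\zeta)$. If $\xi=S\zeta$, then $z_\zeta$ also maximizes $f+t|\Phi-\Phi(z_\zeta)|^2$. So the range of $S$ lies in the closed set of $\xi$ for which (A.6) holds with $c_0=ct$.

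Optimality gives $\langle\zeta-\zeta',\Phi(z_\zeta)-\Phi(z_{\zeta'})\rangle\ge0$, hence $|S\zeta-S\zeta'|\ge|\zeta-\zeta'|$. The image of the Euclidean ball $B_A$ therefore has outer measure at least $|B_A|$, and it lies in $B_{A+Ct}$. The failure probability is at most $\mathbb P(|\xi|>A)+|B_{A+Ct}|-|B_A|$. Take $A$ large and then $t$ small.

(c) On this event $|\nabla f(x)|\le At$. Given $f^\perp$, the vector $\nabla f(x)$ is Gaussian with covariance at least $cI$, by Lemma A.1.

(d) Choose $A$ with $\mathbb P(\|f\|_\infty\le A)\ge1/2$. Apply Lemma A.1 to a large multiple of $-|\cdot-x|^2$. This gives $v$ with $\|v\|_H\le C(t)$ and $v(x)>v(z)+2A$ whenever $d_{\mathcal M}(x,z)>t$. The event $\|f-v\|_\infty\le A$ forces $d_{\mathcal M}(z^*,x)\le t$. By the Cameron–Martin formula and symmetry, it has probability at least $\frac12e^{-\|v\|_H^2/2}$. $\square$

## Appendix B. Proof of Proposition 2.2

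For large $N$, a fixed cloud is a $\rho$-net. By a covering argument, so is the first half of a random cloud with probability at least $1-1/N$. We work on this event.

**Lemma B.1.** *Let $\mathcal M'\in\mathfrak M$ contain a $\rho$-net of $\mathcal M$, with $\rho$ small. Then $\mathcal M'=\{x+w(x):x\in\mathcal M\}$ for a normal field $w$ with $|w|\le C\rho^\beta$, $|\nabla w|\le C\rho^{\beta-1}$ and $|\nabla^2w|\le C$.*

*Proof.* Let $x$ be a net point and $v\in T_x\mathcal M$ a unit vector. There is a net point within $\rho+C\rho^2$ of $x+100\rho v$. Applying (A.1) on $\mathcal M'$ gives $\operatorname{dist}(v,T_x\mathcal M')\le1/100+C\rho$. So near $x$ both manifolds are $C^\beta$-bounded graphs over a fixed ball in $T_x\mathcal M$.

The difference of the two graphs vanishes on a $C\rho$-net of the ball. A $C^\beta$-bounded function with this property has $C^j$ norm at most $C\rho^{\beta-j}$ [19, Chapter 11]. Hence the points of $\mathcal M'$ within a fixed small distance of $\mathcal M$ are in fact within $C\rho^\beta$ of it. They form a nonempty open and closed subset, which is all of $\mathcal M'$.

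In the charts, $\Pi_{\mathcal M}|_{\mathcal M'}$ is bounded in $C^2$ and is within $C\rho^{\beta-1}$ of the identity in $C^1$. It is injective because two preimages of a point lie in one chart. It is onto by connectedness. Its inverse is $\mathrm{id}+w$. $\square$

From now on $w$ describes $\widehat{\mathcal M}$. Lemma B.1 proves the first assertion of the proposition. It also shows that $C^\alpha$ norms and the bounds (A.4) transfer between the two manifolds.

**Lemma B.2.** *For a random cloud, outside a further event of probability $1/N$, every $\phi\in W^{1,1}(\mathcal M)$ satisfies*
$$\Big|\int_{\mathcal M}\phi\,w\Big|\le C\ell\rho^{\beta+1}\|\phi\|_{W^{1,1}} .$$

*Proof.* Let $\theta=\theta_{l,a}$ and $t=2^{-l}\ge\rho$. Lemma B.1, applied to $\mathcal M_1$, gives $|D|\le C\rho^\beta$ on $\mathcal M$. The support of $\theta$ meets $\mathcal M$ in volume at most $Ct^m$, and at most $CN$ hats meet $\mathcal M$. Condition on the first half of the sample. Bernstein's inequality gives, simultaneously for all hats,
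$$\Big|\int_{\mathcal M}\theta D-\int\theta D\,d\mu\Big|\le C\rho^\beta\Big(\sqrt{t^m\ell/N}+\ell/N\Big)\le C\rho^{\beta+1}t^{m-1},$$
where the last step uses $m\ge2$. So $\mathcal D(\mathcal M)$, and therefore $\mathcal D(\widehat{\mathcal M})$, is at most $C\rho^{\beta+1}$. It follows that
$$\Big|\int_{\widehat{\mathcal M}}\theta D-\int_{\mathcal M}\theta D\Big|\le C\rho^{\beta+1}t^{m-1}.$$

Change variables by $x\mapsto x+w(x)$ in the first integral. The Jacobian is $1+O(\rho^{\beta-1})$, and $\theta(x+w)=\theta(x)+O(\rho^{\beta-1})$. The differential of $D$ at $x$ is within $C\rho^{\beta-1}$ of the normal projector of $\mathcal M$, so $D(x+w)=D(x)+w+O(\rho^{2\beta-1})$. The integrands vanish outside a set of volume $Ct^m$. Therefore
$$\Big|\int_{\mathcal M}\theta\,w\Big|\le C\rho^{\beta+1}t^{m-1}. \tag{B.1}$$

For each hat meeting $\mathcal M$, let $c_{l,a}$ be the mean of $\phi$ over a geodesic ball of radius $C2^{-l}$ containing $\mathcal M\cap\operatorname{supp}\theta_{l,a}$. Put $\phi_l=\sum_ac_{l,a}\theta_{l,a}$. The hats at each level sum to one, and
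$$\theta_{l,a}=\sum_{a'}\theta_{l,a}(2^{-l-1}a')\,\theta_{l+1,a'} .$$
So $\phi_{l+1}-\phi_l$ is a combination of level $l+1$ hats, whose coefficients are averages of differences of neighboring means. By Poincaré's inequality and bounded overlap, their absolute values sum to at most $C2^{l(m-1)}\|\nabla\phi\|_{L^1}$.

By (B.1), $\phi_0$ and each of the $O(\ell)$ increments contribute at most $C\rho^{\beta+1}\|\phi\|_{W^{1,1}}$ to $\int\phi\,w$. At the finest level, $\|\phi-\phi_l\|_{L^1}\le C\rho\|\nabla\phi\|_{L^1}$, and we conclude with $|w|\le C\rho^\beta$. $\square$

**Comparing the Laplacians.** Pulled back to $\mathcal M$, the metric of $\widehat{\mathcal M}$ is
$$\hat g=g-2\langle w,\mathrm{II}\rangle+\langle dw,dw\rangle .$$
Let $J$ be its volume density relative to $g$, and put $B=J\hat g^{-1}-g^{-1}$. Then $|B|+|J-1|\le C\rho^\beta$, the function $J$ is bounded in $C^1$, and
$$J(\hat\Delta-\Delta)u=\operatorname{div}(B\nabla u)-(J-1)\Delta u .$$
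With $\hat G=(1-\hat\Delta)^{-1}$, this gives $u=\hat G(1-\Delta)u+E_1u+E_2u$, where
$$E_1u(x)=\int_{\mathcal M}\langle B\nabla u,\nabla_y\hat G(x,y)\rangle\,dy,\qquad E_2u(x)=\int_{\mathcal M}\hat G(x,y)(J-1)\Delta u\,dy .$$
Equivalently, $E_2u=\hat G\big((1-J^{-1})\Delta u\big)$. Put $f_k=(1-\Delta)^kf$. Iterating, we obtain
$$f=\hat G^nf_n+e_0,\qquad e_0=\sum_{k=0}^{n-1}\hat G^k(E_1f_k+E_2f_k). \tag{B.2}$$
The first term satisfies $\|\hat G^nf_n\|_{p,\widehat{\mathcal M}}\le C$. Schauder's estimates give $\|f_k\|_{C^2}\le C$ for $k<n$.

Below, $r=d_{\mathcal M}(x,z)$, and $r_x,r_z$ are the distances from the integration variable $y$ to $x,z$. Since $z$ is critical, $|\nabla f(y)|\le Cr_z$.

**Fixed clouds.** By (A.4), $\|E_1f_k\|_\infty\le C\rho^\beta$. So $e_0=E_1f+\hat Gq$ with $\|q\|_\infty\le C\rho^\beta$.

Subtract from $\nabla_y\hat G(x,y)$ its first-order Taylor polynomial in $x$ at $z$. By (A.4), the remainder is at most $Cr^2r_z^{-m-1}$ when $r_z\ge2r$, and at most $C(r_x^{1-m}+r\,r_z^{-m})$ otherwise. Integrating against $|B\nabla f|\le C\rho^\beta r_z$ gives at most $C\rho^\beta r^2\log(C/r)$.

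The same splitting shows that $\nabla\hat Gq$ has modulus of continuity $C\rho^\beta r\log(C/r)$. Thus $e_0$ has value and gradient $O(\rho^\beta)$ at $z$, and its first-order Taylor remainder is at most $C\rho^\beta r^2\log(C/r)$.

By Lemma A.1 on $\widehat{\mathcal M}$, there is $v\in V_\Lambda(\widehat{\mathcal M})$ with the same value and gradient at $z$, and with $\|v\|_{p,\widehat{\mathcal M}}+\|v\|_{C^2}\le C\rho^\beta$. Take $\tilde f=\hat G^nf_n+v$ and $e=e_0-v$. Since $r\log(C/r)\le C\ell(\rho+r)$, the claim follows.

**Random clouds.** Put $\epsilon=\ell^2\rho^{\beta+1}$. Let $r_*$ be the distance to a set of one or two points, and let $\phi$ be a scalar or tensor field with
$$|\phi|\le Cr_*^{1-m},\qquad|\nabla\phi|\le Cr_*^{-m}. \tag{B.3}$$
We claim that the integral of $\phi$ against $B$, or against $J-1$, is at most $C\epsilon$ in absolute value.

Indeed, $B$ and $J-1$ are linear in $w$ with Lipschitz coefficients, up to an error $O(\rho^{2\beta-2})=O(\rho^{\beta+1})$. Both facts use $\beta\ge3$. Cut $\phi$ off at distance $\rho$ from the singular points. The inner part has $L^1$ norm $O(\rho)$ and is paired with $|w|\le C\rho^\beta$. The outer part has $W^{1,1}$ norm $O(\ell)$, and Lemma B.2 applies. This proves the claim, which we use three times.

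(i) The field $\nabla f_k\otimes\nabla_y\hat G(x,\cdot)$ satisfies (B.3). So $\|E_1f_k\|_\infty\le C\epsilon$.

(ii) The function $\Delta f_k=f_k-f_{k+1}$ is bounded in $C^1$, unless $k=n-1$ and $\alpha<1$. Outside that case, $\hat G(x,\cdot)\Delta f_k$ and $\nabla_x\hat G(x,\cdot)\Delta f_k$ satisfy (B.3), so $\|E_2f_k\|_{C^1}\le C\epsilon$. In the exceptional case, the corresponding term of (B.2) is $\hat G^n$ applied to the $C^\alpha$-bounded function $(1-J^{-1})\Delta f_{n-1}$. We move that term into $\tilde f$.

(iii) Let $\phi=r^{-1}\nabla f\otimes\nabla_y\big(\hat G(x,\cdot)-\hat G(z,\cdot)\big)$ and $r_*=\min(r_x,r_z)$. When $r_z\ge2r$, the mean value theorem and $|\nabla f|\le Cr_z$ give (B.3). When $r_z<2r$, we have $|\nabla f|\le Cr$, so
$$|\phi|\le Cr_*^{1-m},\qquad|\nabla\phi|\le C\big(r_*^{-m}+r^{-1}r_*^{1-m}\big)\le Cr_*^{-m}.$$
Hence $|E_1f(x)-E_1f(z)|\le C\epsilon r$.

Since $\hat G$ maps $L^\infty$ to $C^1$, (i) and (ii) show that all remaining terms of $e_0$ other than $E_1f$ have $C^1$ norm at most $C\epsilon$. Move the value at $z$ of the remaining sum into $\tilde f$ as a constant. By (iii), what is left satisfies $|e(x)|\le C\epsilon r$. $\square$

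## Appendix C. Proof of Theorem 2.3

All objects in the next lemma refer to $\widehat{\mathcal M}$.

**Lemma C.1.** *Let $N$ be large and $1/N\le R\le1$. Suppose every point within $\ell^2R$ of a set $U$ is within $R/\ell$ of a finite set $Z$. Then, at all points within $2R$ of $U$,*
$$|\nabla v|\le C\big(R^{-1}\max_Z|v|+R^{p-1}\|v\|_{p,\widehat{\mathcal M}}\big).$$

*Proof.* We may assume $v=G^nq$ with $\|q\|_{C^\alpha}=1$. Put $t=R^2$. Mollification in charts gives $q=q_0+q_1$ with $\|q_0\|_\infty\le CR^\alpha$ and $\|\Delta q_1\|_\infty\le CR^{\alpha-2}$. Hence $\|(I-P_t)q\|_\infty\le CR^\alpha$.

On $L^\infty$ we have $\|\Delta G\|\le2$ and $\|(I-P_t)G\|\le2t$. So $u=(I-P_t)^{n+1}v$ satisfies $\|u\|_\infty\le CR^p$ and $\|\Delta u\|_\infty\le CR^{p-2}$. By (A.3), $\|\nabla u\|_\infty\le CR^{p-1}$.

Let $W=\exp(\operatorname{dist}(\cdot,U)/R)$. The function $v-u$ is a fixed linear combination of $P_{kt}v$, $1\le k\le n+1$. The Gaussian decay in (A.2) absorbs the growth of $W$, so
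$$\|\nabla v/W\|_\infty\le CR^{-1}\|v/W\|_\infty+CR^{p-1}.$$
Within $\ell^2R$ of $U$, compare $v$ with its value at a nearest point of $Z$. Elsewhere, $|v|/W\le e^{-\ell^2}\le R^p$. Thus
$$\|v/W\|_\infty\le\max_Z|v|+(3R/\ell)\|\nabla v/W\|_\infty+R^p .$$
Combine the two inequalities and absorb the gradient term, which is possible for large $\ell$. Finally, $W\le e^2$ within $2R$ of $U$. $\square$

For large $N$, the following hold together with probability at least $1-\delta$: the conclusion of Proposition 2.2, the bound $\|f\|_{p,\mathcal M}\le C$, the growth condition (A.6), and $|\bar y-f|\le\ell\bar\sigma$ on every $Z_k$. Write $f=\tilde f+e$ with $z=z^*$. Then $\tilde f$ is feasible in step 3 of the algorithm.

We show by induction that $z^*\in U_k$. This is clear for $k=0$. Assume it for $k$, and put $R=R_k$. All points of $U_k\cup Z_k$ are within $\ell^CR$ of $z^*$, also when $k=0$. On that set,
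$$|e(x)|\le\ell^C\rho^\beta(\rho+\varpi R)\,d_{\mathcal M}(x,z^*).$$
By the choice of $v_k$,
$$\max_{Z_k}|v_k-\tilde f|\le2\ell\bar\sigma+2\max_{Z_k}|e| .$$
Since $R\ge\bar R$, we have $\bar\sigma\le R^p+\varpi\rho^\beta R^2$. Since $R\ge4\ell\rho$ and the cloud is a $2\rho$-net of $\widehat{\mathcal M}$, Lemma C.1 applies to $Z_k$. It bounds the gradient of $v_k-\tilde f$ along a minimizing geodesic from $z^*$ to $\hat z_k$.

Put $r=d_{\mathcal M}(\hat z_k,z^*)$. Using $v_k(\hat z_k)\ge v_k(z^*)$, we obtain
$$c_0r^2\le f(z^*)-f(\hat z_k)\le(f-v_k)(z^*)-(f-v_k)(\hat z_k)\le\eta_kr,$$
where
$$\eta_k=C\ell R^{p-1}+\ell^C\rho^\beta(\rho+\varpi R).$$
Hence $r\le\eta_k/c_0$, and the regret of $\hat z_k$ is at most $\eta_k^2/c_0$. By (2.1), $\eta_k/R\le C/\ell+\ell^C\rho^\beta$, which tends to zero. So $z^*\in U_{k+1}$, completing the induction.

The condition $L\ge\ell^C$ ensures that at least one stage is run. At the last stage $R\le2(\bar R\vee4\ell\rho)$, so by (2.1),
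$$\eta_k^2\le\ell^C\big(\bar\sigma^{2-2/p}+\rho^{2p-2}+\rho^{2\beta+2}+\varpi\bar\sigma\rho^\beta\big)\le\ell^{C}\mathcal R_p.\qquad\square$$

## Appendix D. Proof of Theorem 2.4

It suffices to prove the bound for each term of $\mathcal R_\nu$ separately. We use the manifolds (3.2), and regard $f$ as a function on $(\mathcal M_0,g)$.

**Testing.** Suppose two instances have the same cloud, and their mean responses differ by at most $\sigma_L$ at every cloud point. By the chain rule for relative entropy and Pinsker's inequality, the laws of the data are within total variation $1/2$, for every strategy.

**Cells.** Partition $\Omega$ into cubes $Q$ with side $r$ and centers $x_Q$. Side lengths are always adjusted, by a factor of at most two, to divide the side of $\Omega$. Let $Q^\circ$ be the concentric cube of side $(1-\varepsilon)r$. Let $\mathcal E_Q$ be the set of $f$ that satisfy $\|f\|_{C^2}\le A$, (A.6) and $z^*\in Q^\circ$. We claim that $A,c_0,\varepsilon,c_1>0$ can be fixed so that
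$$\sum_Q\mathbb P(\mathcal E_Q)\ge c_1 \tag{D.1}$$
for every $r$ and every metric $g$ allowed by (3.3).

By Lemma A.2(d), $\mathbb P(z^*\in\Omega)\ge3c_1$ for some $c_1>0$. Parts (a) and (b) give $A$ and $c_0$ at a cost of $c_1$ in probability. The set $\Omega\setminus\bigcup Q^\circ$ is covered by $C\varepsilon(\varepsilon r)^{-m}$ balls of radius $C\varepsilon r$. By part (c), excluding it costs at most $CA^m\varepsilon$, which is at most $c_1$ for small $\varepsilon$.

Fix a smooth $\chi$, supported in the open unit cube centered at $0$, that equals one near the concentric cube of side $1-\varepsilon$. Put $\chi_Q(x)=\chi((x-x_Q)/r)$.

**Clouds.** In the fixed model we use the vertices of a grid of spacing $h_1\asymp h$ in $\Omega$. We add a maximal $h_1$-separated set among the points of $\mathcal M_0$ at distance at least $h_1$ from $\Omega$. For a suitable ratio $h_1/h$ this gives at most $N$ points, and they form a $Kh$-net once $K_0$ is large.

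In both models we can choose $r\asymp h$ so that each given cell has no cloud point in its interior with probability at least $1/2$. Take $r=h_1$ in the fixed model, and $r=ch$ with $c$ small in the random one.

### Step 1: The terms $\sigma_L^{2-2/\nu}$ and $h^{2\nu-2}$

Take all $\phi_Q=0$ and reveal the manifold. Consider first the Matérn case, where $H=H^s(\mathcal M)$ with an equivalent norm. Put $\eta=r^{\nu-1}$ and
$$b_Q(x)=\eta\,(x-x_Q)_1\,\chi_Q(x).$$
Then $\|b_Q\|_{C^j}\le Cr^{\nu-j}$ for $j\le2$, and $\|b_Q\|_H\le Cr^{\nu-s+m/2}=C$.

Let $f\in\mathcal E_Q$. No point $z$ has regret below $c\eta^2$ for both $f$ and $f+b_Q$. To see this, fix a small $c'>0$. If $d_{\mathcal M}(z,z^*)\ge c'\eta$, use (A.6). Otherwise $|\nabla(f+b_Q)(z)|\ge c\eta$, because the gradient has order $\eta$ at $z^*$ and the Hessian is bounded. A gradient step from $z$ then increases $f+b_Q$ by $c\eta^2$.

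Choose either $r=c\,\sigma_L^{1/\nu}$, so that $\|b_Q\|_\infty\le\sigma_L$, or the value $r\asymp h$ above. In both cases the data under $f$ and under $f+b_Q$ are within total variation $1/2$. Let $\pi(f)$ be the probability of regret at least $c\eta^2$ when the objective is $f$. Then
$$\pi(f)+\pi(f+b_Q)\ge1/2,\qquad f\in\mathcal E_Q. \tag{D.2}$$

By (A.6), every maximizer of $f+b_Q$ is within $C\eta$ of $z^*$. Since $\nu>2$, it lies in the interior of $Q$ when $r$ is small. So the sets $\mathcal E_Q+b_Q$ are disjoint. The Cameron–Martin formula gives
$$\mathbb E\,\pi(f)\ge\sum_Q\mathbb E\Big[\mathbf 1_{\mathcal E_Q}\,\pi(f+b_Q)\,e^{-X_Q-\|b_Q\|_H^2/2}\Big],\qquad X_Q=\sum_i\xi_i\langle b_Q,\psi_i\rangle/a_i .$$

The variable $X_Q$ is the sum of a term bounded by $C|\xi|$ and a centered $f^\perp$-measurable term of bounded variance. Lemma A.2(c) gives $\mathbb P(\mathcal E_Q\mid f^\perp)\le Cr^m$, and there are $O(r^{-m})$ cells. So for a large constant $t$,
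$$\sum_Q\mathbb P(\mathcal E_Q,\ X_Q>2t)\le\mathbb P(C|\xi|>t)+C/t^2\le c_1/2 .$$
We also have $\mathbb E\,\pi(f)\ge\sum_Q\mathbb E[\mathbf 1_{\mathcal E_Q}\pi(f)]$. Adding the two lower bounds and using (D.1) and (D.2) gives $\mathbb E\,\pi(f)\ge c$. As $\eta^2=r^{2\nu-2}$, both terms follow.

In the SE case, Lemma A.1 gives a fixed $v\in H$ with $|\nabla v|\ge c$ on $\Omega$. Use the single shift $b=\eta v$, with $\eta=c\,\sigma_L$, on the set $\bigcup_Q\mathcal E_Q$. Inequality (D.2) holds as before. There is now only one Gaussian variable $X$, of bounded variance, and the same conclusion follows.

### Step 2: The term $h^{2\beta+2}$

Take the value $r\asymp h$ above and $\phi_Q=\gamma r^{\beta+1}\chi_Q$. Condition (3.3) holds for a small constant $\gamma>0$.

Draw the signs $\omega_Q$ independently and uniformly. Independently of them, draw $f$ and the cloud on $(\mathcal M_0,g)$, and show the strategy the image of the cloud under $\iota_\omega$. Since every $\iota_\omega$ is an isometry, this is a valid instance for each $\omega$.

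Suppose $f\in\mathcal E_Q$. Fix all signs but $\omega_Q$, and call the two embeddings $\iota_\pm$. Put $t=\arctan\phi_Q(z^*)$. The function $\phi_Q$ is constant within coordinate distance $3t$ of $z^*$. We claim that
$$\text{no }\hat z\in\mathbb R^d\text{ has regret below }ct^2\text{ under both }\iota_+\text{ and }\iota_-. \tag{D.3}$$

Otherwise, by (A.6), its two projections are $\iota_\pm(z_\pm)$ with $|z_\pm-z^*|<t/2$. By (3.1),
$$\iota_+(z_+)=\iota_-(z_++2t\mathbf e_1),\qquad\iota_-(z_-)=\iota_+(z_--2t\mathbf e_1).$$
So both projections lie on both manifolds, and by uniqueness of nearest points they coincide. Then $z_-=z_++2t\mathbf e_1$, a contradiction.

With probability at least $c_1/2$, we have $f\in\mathcal E_Q$ for a cell $Q$ with no cloud point in its interior. Flipping $\omega_Q$ then changes neither the observed cloud nor any response. By (D.3), the regret is at least $ch^{2\beta+2}$ with probability at least $c_1/4$, on average over $\omega$. The same is therefore true for some $\omega$. This step holds for every $L$ and for $\sigma=0$.

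### Step 3: The term $\sigma_Lh^\beta$ for fixed clouds

We now use cells with $r\ge Ch_1$, and build a large shift from many small steps between grid points. Let $\varsigma:\mathbb R\to\mathbb R$ be smooth and nondecreasing, with $\varsigma(t+1)=\varsigma(t)+1$ and $\varsigma=0$ on $[-1/4,1/4]$. Measuring coordinates from a grid vertex, put
$$S(x)=\big(h_1\varsigma(x_j/h_1)\big)_{j\le m},\qquad\phi_Q=\gamma\,h_1^\beta\,r\;\chi_Q\circ S .$$
Since $|S(x)-x|\le Ch_1$, the function $\phi_Q$ is supported inside $Q$ and is constant within distance $cr$ of $Q^\circ$. The chain rule gives $|\nabla^j\phi_Q|\le C\gamma h_1^{\beta+1-j}$ for $1\le j\le\beta+1$. So (3.3) holds for small $\gamma$.

The function $\phi_Q$ is constant within $h_1/4$ of each grid vertex $q\in Q$. Put $t_q=\arctan\phi_Q(q)$, which is $o(h_1)$. By (3.1),
$$\iota_\omega(q-\omega_Qt_q\mathbf e_1)=\lambda\sqrt{1+\phi_Q(q)^2}\;F(q).$$
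The right side does not depend on $\omega$. These points, together with the points chosen outside $\Omega$, form one quasi-uniform $Kh$-net common to all the manifolds.

Suppose $f\in\mathcal E_Q$, so that $|\nabla f|\le Cr$ on $Q$. Flipping $\omega_Q$ changes only the mean responses at vertices in $Q$, and by at most
$$|f(q+t_q\mathbf e_1)-f(q-t_q\mathbf e_1)|\le Ch^\beta r^2 .$$
Choose $r^2=c\,\sigma_L/h^\beta$, so that this is at most $\sigma_L$. The two laws of the data are then within total variation $1/2$. Statement (D.3) holds by the same proof, now with $t\asymp h^\beta r$. Averaging over $\omega$ and using (D.1), the regret is at least $ch^{2\beta}r^2\asymp\sigma_Lh^\beta$ with probability at least $c_1/4$.

This choice of $r$ is allowed when $Ch_1\le r\le c$. If it falls below that range, then $\sigma_Lh^\beta\le Ch^{2\beta+2}$ and Step 2 applies. If it falls above, then $\sigma_Lh^\beta\le C\sigma_L^2\le C\sigma_L^{2-2/\nu}$ and Step 1 applies. $\square$
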